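\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\e}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Vna}{V_{\mathrm{na}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Optimal Error Exponent under Composition\\ in the Low Privacy Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The staircase mechanism of Geng and Viswanath releases a real number of sensitivity $\D$ under $\e$-differential privacy with mean absolute error $\Theta(\D e^{-\e/2})$ as $\e\to\infty$. We ask how much of this accuracy survives when the budget is spent in $k$ adaptively chosen releases, each private on its own. Suppose that $\e/k\to\infty$, that every release has budget $o(\e)$, and that the first has budget at least $1$. We show that the optimal mean absolute error is then $\D e^{-(1/\varphi^2+o(1))\e}$, where $\varphi$ is the golden ratio, so the exponent drops from $1/2$ to $0.381\ldots$. For the $p$th moment of the error in a fixed dimension $d$, the optimal exponent is $\sigma+\frac12-\sqrt{\sigma^2+\frac14}$ with $\sigma=p/d$. The lower bound is non-asymptotic, and the exponent is attained by an explicit mechanism which repeatedly zooms in on or out of its current estimate. For two releases with budgets at least $1$ we determine the optimal error up to a constant factor. We also prove that non-adaptive releases cannot attain the many-release exponent, and that the lower bound does not follow from the privacy guarantee given by the optimal composition theorem.
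\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} limits what a released statistic can reveal about one individual. Much of its usefulness comes from composition: an algorithm may be assembled from several private steps, and the privacy budgets of the steps add up. It is therefore important to know whether an algorithm assembled in this way can be as accurate as one designed in a single piece.

For one real-valued query, Geng and Viswanath \cite{GV} showed that the best additive noise has a staircase-shaped density. Its advantage over Laplace noise is greatest for large $\e$, where the error decreases exponentially in $\e$. They proposed to use it as a building block in place of Laplace noise, and observed that algorithms which divide their budget among several such blocks have error $e^{-C\e}$, for a constant $C$ depending on the number of queries.

In this work we study how large this constant can be made. We fix only the division of the budget. The steps may be arbitrary private mechanisms, each chosen after seeing the earlier outputs, and their outputs may be combined by any estimator. The same question has a second reading, from the side of the individual: if the same real number is reported on $k$ occasions, each under its own privacy budget, how precisely can it be reconstructed?

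\subsection{Background on Differential Privacy}

Let $t\in\R^d$ be the value of a query whose sensitivity in the maximum norm $\|\cdot\|$ is $\D$. We call $t,t'$ \emph{neighbors} if $\|t-t'\|\le\D$. As in \cite{GV}, a mechanism receives the query value. Formally, it is a Markov kernel $t\mapsto P_t$ into a standard Borel space.

\begin{definition}[$\e$-differential privacy \cite{DMNS}]
A mechanism is \emph{$\e$-private} if $P_t(S)\le e^{\e}P_{t'}(S)$ for all neighbors $t,t'$ and all measurable $S$.
\end{definition}

We use two standard mechanisms. The \emph{staircase mechanism} \cite{GV,GV2,SD} with budget $\lambda$ and width $\gamma\in(0,1]$ adds noise with density proportional to $\exp(-\lambda\lceil (\|z\|/\D-\gamma)_+\rceil)$. \emph{Randomized response} on a finite set $\Y$ with budget $\lambda$ reports the true element with probability $e^\lambda/(e^\lambda+|\Y|-1)$, and each other element with probability $1/(e^\lambda+|\Y|-1)\le e^{-\lambda}$. Both are $\lambda$-private.

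\subsection{Problem Formulation}

\subsubsection{Composition Constraint}

\begin{definition}
A \emph{protocol with budgets} $\e_1,\dots,\e_k>0$ draws a public seed $Y_0$, whose law does not depend on $t$, and then draws releases
\begin{align}
Y_i\sim K_i(\,\cdot\mid t,Y_0,\dots,Y_{i-1}),\qquad i=1,\dots,k,
\end{align}
where $K_i$ is an $\e_i$-private mechanism for every value of $(Y_0,\dots,Y_{i-1})$. The protocol is \emph{non-adaptive} if $K_i$ does not depend on $Y_1,\dots,Y_{i-1}$.
\end{definition}

We write $\e=\sum_i\e_i$ for the total budget and $h=\max_i\e_i$ for the largest single budget. The transcript $(Y_0,\dots,Y_k)$ is $\e$-private.

\subsubsection{Optimization Problem}

Fix $p>0$. The quantity we study is
\begin{align}
V(\e_1,\dots,\e_k)=\inf\ \sup_{t\in\R^d}\ \E\,\|\hat t(Y_0,\dots,Y_k)-t\|^p,
\end{align}
where the infimum runs over all protocols with these budgets and all estimators $\hat t$. We write $\Vna$ for the infimum over non-adaptive protocols.

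Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and $d$ and may change from line to line. The constants in $\Theta(\cdot)$ are of the same kind. Using another norm for the sensitivity or for the error changes only these constants. In all proofs we rescale so that $\D=1$.

\subsection{An Overview of Our Results}

Define
\begin{align}
\sigma=\frac pd,\qquad \theta=\frac{\sigma}{1+\sigma},\qquad \alpha=\sigma+\frac12-\sqrt{\sigma^2+\frac14}.
\end{align}
The number $\alpha$ is the smaller root of
\begin{align}
x^2-(2\sigma+1)x+\sigma=0. \label{eq:quad}
\end{align}
The left side of \eqref{eq:quad} is positive at $\sigma/(2\sigma+1)$ and negative at $\theta$ and at $1/2$. Hence
\begin{align}
\frac{\sigma}{2\sigma+1}<\alpha<\min\Big\{\theta,\frac12\Big\}. \label{eq:order}
\end{align}
A single release with budget $\e\ge1$ has optimal cost $\Theta(\D^pe^{-\theta\e})$, which is the staircase rate.

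\subsubsection{The Optimal Exponent}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $k\ge1$ and all budgets with $\e_1\ge1$,
\begin{align}
c\,\D^p e^{-\alpha\e-h}\ \le\ V(\e_1,\dots,\e_k)\ \le\ \D^p e^{-\alpha\e}\prod_{i=1}^k C(1+\e_i).
\end{align}
In particular, if $p$ and $d$ are fixed, $h/\e\to0$ and $\e/k\to\infty$, then $V=\D^pe^{-(\alpha+o(1))\e}$.
\end{theorem}

The two inequalities are Theorems \ref{thm:lower} and \ref{thm:upper}. The last statement follows because the product is at most $(C(1+\e/k))^k$.

\subsubsection{Two Releases and the Role of Adaptivity}

For $k=2$ and budgets at least $1$, we determine both $V$ and $\Vna$ up to constant factors. For every $k$, we show that a protocol can stay within a constant factor of the staircase rate only if one release receives all but $O(1)$ of the budget. When $h/\e\to0$, non-adaptive protocols have exponent at most $\sigma/(2\sigma+1)$, which is strictly less than $\alpha$.

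\subsubsection{Comparison with the Optimal Composition Theorem}

Kairouz, Oh and Viswanath \cite{KOV} determined exactly how well a composed mechanism can distinguish two neighbors. We construct an additive noise which satisfies their guarantee and has exponent at least $\min\{\theta,1/2\}$ when $\e/k\to\infty$. By \eqref{eq:order}, a finely divided composition thus protects a real number against reconstruction exponentially better than its optimal pairwise privacy guarantee implies.

\begin{table}[h]
\centering
\caption{Exponents $x$ for which the optimal cost is $\D^pe^{-(x+o(1))\e}$, for $d=1$, equal budgets and $\e/k\to\infty$}
\begin{tabular}{lcc}
\hline
 & $p=1$ & $p=2$\\
\hline
One release \cite{GV} & $1/2$ & $2/3$\\
Two adaptive releases & $5/12$ & $10/21$\\
Two non-adaptive releases & $3/8$ & $4/9$\\
$k\to\infty$ adaptive releases & $(3-\sqrt5)/2\approx0.382$ & $(5-\sqrt{17})/2\approx0.438$\\
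$k\to\infty$ non-adaptive releases & $\le1/3$ & $\le2/5$\\
Any mechanism with the guarantee of \cite{KOV} & $1/2$ & $\ge1/2$\\
\hline
\end{tabular}
\end{table}

\subsection{Connection to the Literature}

\subsubsection{Relation to Staircase Mechanisms}

The staircase density was also found by Soria-Comas and Domingo-Ferrer \cite{SD}. Its optimality among additive noises was extended to $d=2$ in \cite{GV2}, and to all dimensions and norms by Kulesza, Suresh and Wang \cite{KSW}. These works optimize a single release. The closest precedent for our question is a comparison in \cite{GV2}: for $d=2$ and $p=1$, one staircase per coordinate has exponent $1/4$, while the joint staircase has exponent $1/3$. That comparison concerns one particular protocol. Theorem \ref{thm:two} shows that the best exponent for two releases of budget $\e/2$ is $13/42$. We know of no earlier lower bound that separates all composed protocols from the staircase rate.

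\subsubsection{Relation to Divisible Noise and Gradual Release}

Pagh and Stausholm \cite{PS} and Harrison and Manurangsi \cite{HM} obtain exponentially small error with noise that is divided among many parties. There the shares are added before anything is released. In gradual release \cite{KHP,ARNP,Wang}, the curator correlates the noise of successive answers and accounts for them jointly. Neither setting asks that each release, given the earlier ones, be private within its own share of the budget.

\subsubsection{Relation to Composition and Reconstruction Bounds}

The optimal composition theorems \cite{KOV,MV} describe tests between two inputs. Balle, Cherubin and Hayes \cite{BCH} derive limits on reconstruction from privacy guarantees of this pairwise kind. Zhang et al.\ \cite{ZCSP} give Cram\'er--Rao bounds for repeated Gaussian releases. Our lower bound covers arbitrary releases and uses the sequential structure of the protocol. Theorem \ref{thm:pair} shows that pairwise guarantees alone would not suffice.

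\subsubsection{Relation to Communication with Feedback}

An adaptive protocol sends a real number over a noisy channel with feedback, as in Horstein \cite{Hor} and Burnashev and Zigangirov \cite{BZ}. Merhav \cite{Mer} studies moment exponents without feedback. In those works the channel is given, whereas here any private channel may be chosen in each round.

We borrow two ideas from this area. Cutting a protocol into a stage that resolves the input and a stage that decides between two candidates goes back to Shannon, Gallager and Berlekamp \cite{SGB} and to Berlekamp's work on feedback \cite{Ber}, where the golden ratio appears in a different problem. Zooming quantizers come from control under rate constraints \cite{BL}, and Nair and Evans \cite{NE} analyze a nonuniform one with a potential function of the same form as ours. What we add is a recursion valid for all private channels, and a quantizer whose parameters match it exactly.

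\subsection{Organization}

Section \ref{sec:lower} states the lower bound and Section \ref{sec:upper} presents the matching mechanism. Section \ref{sec:app} applies them to the examples of \cite{GV}. Section \ref{sec:two} treats two releases and non-adaptive protocols, Section \ref{sec:pair} makes the comparison with the optimal composition theorem, and Section \ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Lower Bound for Composed Mechanisms}\label{sec:lower}

The lower bound also holds when the budgets are chosen adaptively, as in a privacy filter \cite{RRUV}. An \emph{$(\e,h)$-protocol} is defined like a protocol, except that $\e_i\ge0$ may be a measurable function of $(Y_0,\dots,Y_{i-1})$, subject to $\e_i\le h$ and $\sum_i\e_i\le\e$ on every transcript.

\begin{theorem}\label{thm:lower}
Let $\e,h>0$ and let $t$ be uniform on $[0,\D]^d$. For every $(\e,h)$-protocol and every estimator,
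\begin{align}
\E\|\hat t-t\|^p\ \ge\ \frac14\Big(\frac\D8\Big)^p e^{-\alpha\e-h}.
\end{align}
\end{theorem}

\begin{proof}
The idea is to stop the protocol when a budget of $\alpha\e$ remains, and to look at the peak of the posterior density. If the peak is low, most of the estimation problem is still unsolved, and we apply induction to the remaining releases. If the peak is high, privacy forces the posterior to contain a sizeable multiple of the prior. The remaining budget is then too small to decide reliably between the peak and this background. Equation \eqref{eq:quad} balances the two cases. The details are in Appendix \ref{app:lower}.
\end{proof}

The proof uses only that all inputs in the cube are neighbors of one another. It therefore also applies to releases that inspect the whole dataset, whenever a measurably parametrized family of mutually neighboring datasets realizes all these query values. A sum of records in $[0,\D]^d$, with replacement of one record as the neighbor relation, is an example.

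\section{The Zooming Mechanism}\label{sec:upper}

Put $\nu=p\alpha/(1-\alpha)$. Equation \eqref{eq:quad} says that $d\alpha(1-\alpha)=p(1-2\alpha)$, which gives
\begin{align}
\nu+d=\frac{p(1-\alpha)}{\alpha},\qquad \nu(\nu+d)=p^2. \label{eq:nu}
\end{align}

A \emph{window} is a pair $(a,s)$ consisting of a center $a\in\R^d$ and a radius $s>0$. For a budget $\lambda\ge0$ we define a finite set $\Y_\lambda$ of windows. Let
\begin{align}
M=e^{\alpha\lambda/p},\qquad S=M^{p/\nu},\qquad J=\lfloor\log_2S\rfloor,\qquad m_j=\lceil M2^{-j\nu/p}\rceil\quad(0\le j\le J). \label{eq:param}
\end{align}
The windows of \emph{level} $j$ are the $m_j^d$ congruent subcubes of $[-2^j,2^j]^d$, each of radius $2^j/m_j$. The set $\Y_\lambda$ consists of the windows of levels $0,\dots,J$ and the \emph{outer window} $(0,S)$.

The quantizer $y_\lambda:\R^d\to\Y_\lambda$ is defined as follows. If $\|u\|\le2^J$, take the least $j\ge0$ with $\|u\|\le2^j$, and let $y_\lambda(u)$ be the window of level $j$ that contains $u$, with ties broken by a fixed rule. Otherwise $y_\lambda(u)$ is the outer window.

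\begin{algorithm}
\caption{The Zooming Mechanism}\label{alg:zoom}
\begin{algorithmic}
\State \textbf{Input:} query value $t$, sensitivity $\D$, budgets $\e_1\ge1$ and $\e_2,\dots,\e_k$.
\State Set $\lambda_1=\e_1-1$ and $\lambda_i=\e_i$ for $i\ge2$.
\State Draw $Z$ with density proportional to $e^{-\|z\|}$. Publish $a\gets t+\D Z$ and set $s\gets\D$.
\For{$i=1,\dots,k$}
\State Apply randomized response on $\Y_{\lambda_i}$ with budget $\lambda_i$ to $y_{\lambda_i}((t-a)/s)$, and publish the result $(a',s')$.
\State $(a,s)\gets(a+sa',\,ss')$.
\EndFor
\State \textbf{Output:} $\hat t=a$.
\end{algorithmic}
\end{algorithm}

The initial center is $1$-private, and we count it as part of the first release. Algorithm \ref{alg:zoom} is thus a protocol with budgets $\e_1,\dots,\e_k$. Its only state is the current window. When $t$ lies in that window, a truthful report shrinks it by a factor of about $M$. When false reports have moved it far from $t$, a truthful report enlarges it by the factor $S$.

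\begin{theorem}\label{thm:upper}
If $\e_1\ge1$, then for every $t\in\R^d$ the output of Algorithm \ref{alg:zoom} satisfies
\begin{align}
\E\|\hat t-t\|^p\le\D^pe^{-\alpha\e}\prod_{i=1}^kC(1+\e_i).
\end{align}
\end{theorem}

\begin{proof}
We show that each round multiplies the expectation of $s^{-\nu}\max\{s,\|t-a\|\}^{p+\nu}$ by at most $C(1+\lambda_i)e^{-\alpha\lambda_i}$. The identity $\nu(\nu+d)=p^2$ makes false reports equally costly at all levels. See Appendix \ref{app:upper}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Noise Amplitude and Noise Power}

Let $d=1$ and divide the budget equally. As $k\to\infty$ and $\e/k\to\infty$, Theorem \ref{thm:main} gives the optimal mean absolute error and mean squared error
\begin{align}
\D\exp\Big(-\frac{3-\sqrt5+o(1)}2\,\e\Big)\qquad\text{and}\qquad \D^2\exp\Big(-\frac{5-\sqrt{17}+o(1)}2\,\e\Big).
\end{align}
Here $(3-\sqrt5)/2=1/\varphi^2$ with $\varphi=(1+\sqrt5)/2$. For fixed $k$ and $\e\to\infty$, the exponent lies between $\alpha$ and $\alpha+1/k$.

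Adding independent staircase noise to $t$ in each release is far worse. With $\D=1$, a staircase density of budget $\e/k$ is unimodal and bounded by $e^{\e/k}/2$. Inputs at distance $x=e^{-\e/k}/k$ therefore give transcripts within total variation distance $1/2$, and every estimator has worst-case cost at least $(x/2)^p/4$. The exponent is at most $p/k+o(1)$, whatever widths are used.

\subsection{Answering $d$ Queries in $d$ Releases}

For $d$ queries, \cite{GV} suggests one staircase of budget $\e/d$ for each coordinate. The mean squared error then has exponent $2/(3d)=\sigma/3$, where $\sigma=2/d$. With the same $d$ budgets, the zooming mechanism has exponent at least $\alpha$. By \eqref{eq:quad}, $\alpha/\sigma=(1-2\alpha)/(1-\alpha)$. This ratio exceeds $1/3$ for every $d\ge2$ and tends to $1$ as $d\to\infty$. So for large fixed $d$ the exponent can be nearly tripled without changing the division of the budget.

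\section{Two Releases and Non-Adaptive Protocols}\label{sec:two}

Define
\begin{align}
X_1(\e_1,\e_2)=\theta\e_1+\theta(1-\theta)\e_2,\qquad X_2(\e_1,\e_2)=\frac{\sigma\e_1}{\sigma^2+\sigma+1}+\theta\e_2. \label{eq:X}
\end{align}

\begin{theorem}\label{thm:two}
For all $\e_1,\e_2\ge1$,
\begin{align}
V(\e_1,\e_2)&=\Theta\big(\D^pe^{-\max\{X_1(\e_1,\e_2),\,X_2(\e_1,\e_2)\}}\big),\\
\Vna(\e_1,\e_2)&=\Theta\big(\D^pe^{-\max\{X_1(\e_1,\e_2),\,X_1(\e_2,\e_1)\}}\big).
\end{align}
The lower bounds hold for all positive budgets.
\end{theorem}

\begin{proof}
The exponent $X_1$ is attained by trusting the first release and using the second to refine it. The exponent $X_2$ is attained by letting the second release overrule the first. See Appendix \ref{app:two}.
\end{proof}

\begin{corollary}
For all budgets, $V(\e_1,\dots,\e_k)\ge c\,\D^pe^{-\theta\e+c(\e-h)}$.
\end{corollary}

\begin{proof}
For $k=1$ this is Lemma \ref{lem:back} with $\kappa=1$. For $k\ge2$, let $i$ be the first index with $\e_1+\dots+\e_i\ge\e/2$. The budget before release $i$ and the budget after it are each at most $\e/2$, and they sum to at least $\e-h$. Cutting off the larger of the two gives a two-release protocol whose budgets $\e',\e''$ are both at least $(\e-h)/2$. Now apply Theorem \ref{thm:two}, noting that $\theta\e-X_1=\theta^2\e''$ and $\theta\e-X_2=\big(\theta-\frac{\sigma}{\sigma^2+\sigma+1}\big)\e'$, with both coefficients positive.
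\end{proof}

In view of \eqref{eq:order}, the next theorem shows that adaptivity is needed in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:na}
For all budgets, $\Vna(\e_1,\dots,\e_k)\ge c\,\D^p\exp\big(-\frac{\sigma}{2\sigma+1}\e-h\big)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:na}.
\end{proof}

\section{Comparison with the Optimal Composition Theorem}\label{sec:pair}

For $b\in\{0,1\}$, let $R_b$ be the law of $k$ independent binary randomized responses to the bit $b$, with budgets $\e_1,\dots,\e_k$.

\begin{definition}
A mechanism \emph{meets the composition guarantee} for $\e_1,\dots,\e_k$ if for all neighbors $t,t'$ some Markov kernel maps $R_1$ to $P_t$ and $R_0$ to $P_{t'}$.
\end{definition}

The optimal composition theorem \cite{KOV,MV} rests on the fact that every protocol meets this guarantee. Since $(R_0,R_1)$ itself arises from a protocol, nothing stronger can be said in general about a pair of neighbors. In particular, the guarantee implies every $(\e',\delta)$ or R\'enyi privacy bound that holds for all protocols with these budgets.

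\begin{theorem}\label{thm:pair}
If $\e\ge Ck$, there is an additive noise which meets the composition guarantee for $\e_1,\dots,\e_k$ and has cost at most
\begin{align}
C\,4^k(1+\e)\,\D^pe^{-\min\{\theta,1/2\}\e}.
\end{align}
\end{theorem}

\begin{proof}
We replace the first drop of the staircase by a power-law decay, and show that a shift of the resulting noise changes the odds of any event by a factor of at most $16^{-k}e^\e$. See Appendix \ref{app:pair}.
\end{proof}

For $p=d=1$ and $\e/k\to\infty$, the composition guarantee therefore permits the full staircase exponent $1/2$. No protocol with $h=o(\e)$ has an exponent above $1/\varphi^2$.

\section{Conclusion}\label{sec:concl}

When a large privacy budget is divided into many parts, each still large, a constant fraction of the staircase exponent is lost and a constant fraction can be kept. We have determined this fraction for every moment and every fixed dimension. It is attained by randomized response on a zooming quantizer, and it cannot be attained without adaptivity.

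Three cases remain open. For fixed $k\ge3$ and equal budgets, we locate the exponent only within $1/k$. For many non-adaptive releases, we prove only an upper bound on the exponent. Finally, the guarantee for the zooming mechanism is informative only when $\e/k$ exceeds a constant, and we do not determine the optimal rate for a fixed budget per release.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Outline of Proof}

\begin{itemize}
\item Step 1 describes the posterior after a private release.
\item Step 2 bounds the cost when the distribution of $t$ contains a spread-out background.
\item Step 3 gives a recursion for protocols with two stages.
\item Step 4 solves the recursion.
\end{itemize}

\subsection{Step 1}

A \emph{prior} is a probability measure $\pi$ on $[0,1]^d$ with bounded density. If $H$ is the essential supremum of the density, the \emph{width} of $\pi$ is $w(\pi)=\frac14(2H)^{-1/d}$. Every ball of radius $2w(\pi)$ has $\pi$-measure at most $1/2$. If $\pi'$ is a prior with $\pi'\le N\pi$, then
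\begin{align}
w(\pi')^p\ge N^{-\sigma}w(\pi)^p. \label{eq:width}
\end{align}

\begin{definition}
A mechanism is \emph{$X$-limited} if, for every prior $\pi$ and every estimator, $\E\|\hat t-t\|^p\ge\frac14w(\pi)^pe^{-X}$ when $t\sim\pi$.
\end{definition}

Let $t\sim\pi$ and let $Y$ be the output of an $\e$-private mechanism. Any two points of the cube are neighbors, so $P_t$ has a jointly measurable density $L_y(t)$ with respect to the marginal law of $Y$. The posterior is $\pi_y=L_y\pi$, and $\E\pi_Y=\pi$. For each pair $t,t'$ we have $L_y(t)\le e^\e L_y(t')$ for almost every $y$. By Fubini's theorem, for almost every $y$ this inequality holds for $\pi\otimes\pi$-almost every pair. Writing $N_y$ for the $\pi$-essential supremum of $L_y$, we obtain
\begin{align}
N_ye^{-\e}\le L_y\le N_y\qquad\pi\text{-almost everywhere}. \label{eq:sandwich}
\end{align}

We also need a two-point bound. For probability measures $\mu,\mu'$ and $w>0$, put
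\begin{align}
D_w(\mu,\mu')=(\mu\otimes\mu')\{(t,t'):\|t-t'\|>2w\}.
\end{align}
If a measure $\xi$ satisfies $\xi\ge b\mu$ and $\xi\ge b'\mu'$, then for every $a\in\R^d$,
\begin{align}
\int\|t-a\|^p\,\xi(dt)\ge\tfrac12w^p\min\{b,b'\}\,D_w(\mu,\mu'). \label{eq:twopoint}
\end{align}
Indeed, of two points more than $2w$ apart, one is more than $w$ away from $a$. So $\mu$ or $\mu'$ gives mass at least $D_w(\mu,\mu')/2$ to the set $\{t:\|t-a\|>w\}$.

\subsection{Step 2}

\begin{lemma}\label{lem:back}
Let $\pi$ be a prior of width $w$. Let $\mu\ll\pi$ be a probability measure with $\mu\ge\kappa\pi$, where $\kappa>0$. If $t\sim\mu$, then every estimator based on an $\e$-private mechanism satisfies
\begin{align}
\E\|\hat t-t\|^p\ge\tfrac14w^p\min\{\kappa,\ \kappa^{1-\theta}e^{-\theta\e}\}.
\end{align}
In particular, every $\e$-private mechanism is $\theta\e$-limited.
\end{lemma}

\begin{IEEEproof}
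Define $Y$, $L_y$, $\pi_y$ and $N_y$ as in Step 1, with respect to $\pi$. The cost under $\mu$ equals $\E I_Y$, where
\begin{align}
I_y=\int\|t-\hat t(y)\|^pL_y(t)\,\mu(dt).
\end{align}
The measure $L_y\mu$ dominates $\kappa\pi_y$. By \eqref{eq:sandwich} it also dominates $N_ye^{-\e}\mu$. The first fact and \eqref{eq:width} give
\begin{align}
I_y\ge\tfrac12w^p\,\kappa N_y^{-\sigma}.
\end{align}
Both facts and \eqref{eq:twopoint} give
\begin{align}
I_y\ge\tfrac12w^p\min\{\kappa,N_ye^{-\e}\}\,D_w(\mu,\pi_y).
\end{align}
Since $\sigma(1-\theta)=\theta$, every $N>0$ satisfies
\begin{align}
\max\{\kappa N^{-\sigma},Ne^{-\e}\}\ge(\kappa N^{-\sigma})^{1-\theta}(Ne^{-\e})^\theta=\kappa^{1-\theta}e^{-\theta\e}.
\end{align}
As $D_w\le1$, it follows that $I_y\ge\frac12w^p\min\{\kappa,\kappa^{1-\theta}e^{-\theta\e}\}D_w(\mu,\pi_y)$. Finally, $\E D_w(\mu,\pi_Y)=D_w(\mu,\pi)\ge1/2$. The last statement is the case $\mu=\pi$, $\kappa=1$.
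\end{IEEEproof}

\subsection{Step 3}

\begin{lemma}\label{lem:rec}
Suppose a mechanism has two stages. The first is $\e'$-private. For each outcome of the first, the second is $\e''$-private and $X$-limited. Then the mechanism is $\max\{T_1,T_2\}$-limited, where
\begin{align}
T_1=\theta\e'+(1-\theta)X,\qquad T_2=\frac{\sigma\e'+\sigma^2\e''+X}{\sigma^2+\sigma+1}=\frac{(\sigma+1)T_1+\sigma^2\e''}{\sigma^2+\sigma+1}. \label{eq:T}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix a prior $\pi$ of width $w$. Condition on the outcome $y$ of the first stage, and put $r=\log N_y$. By \eqref{eq:sandwich},
\begin{align}
e^{r-\e'}\pi\le\pi_y\le e^r\pi.
\end{align}
By the upper bound, \eqref{eq:width} and the hypothesis on the second stage, the conditional cost is at least $\frac14w^pe^{-(\sigma r+X)}$. By the lower bound, Lemma \ref{lem:back} applies with $\mu=\pi_y$ and $\kappa=e^{r-\e'}$. The conditional cost is therefore at least $\frac14w^pe^{-T}$, where
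\begin{align}
T=\max\Big\{\min\{\sigma r+X,\ \e'-r\},\ \ \min\{\sigma r+X,\ (1-\theta)(\e'-r)+\theta\e''\}\Big\}.
\end{align}
Bound the first minimum by the average of its terms with weights $1-\theta$ and $\theta$. Bound the second by the average with weights proportional to $1$ and $\sigma^2+\sigma$. In both averages $r$ cancels, and they equal $T_1$ and $T_2$. Averaging over $y$ completes the proof.
\end{IEEEproof}

\subsection{Step 4}

Any segment of a protocol that spends at most $\e'$ on every transcript is $\e'$-private, because the likelihood ratio of two neighbors is the product of the conditional likelihood ratios of the releases.

Fix $h$. We prove by induction on $n\ge0$ that every $(\e,h)$-protocol with $\e\le h\alpha^{-n}$ is $(\alpha\e+h)$-limited. For $n=0$ this follows from Lemma \ref{lem:back}, since $\theta\e\le h$.

Let $n\ge1$. The first stage runs the protocol until the budget spent is at least $(1-\alpha)\e$, or to its end if that never happens. This stage is $\e'$-private with $\e'=(1-\alpha)\e+h$. What remains is a possibly empty $(\alpha\e,h)$-protocol. It is $\e''$-private with $\e''=\alpha\e$, and by induction it is $X$-limited with $X=\alpha^2\e+h$.

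Equation \eqref{eq:quad} is equivalent to $\theta(1-\alpha)+(1-\theta)\alpha^2=\alpha$. Hence $T_1=\alpha\e+h$. By \eqref{eq:T}, $T_2$ is a convex combination of $T_1$ and $\e''\le T_1$. Lemma \ref{lem:rec} completes the induction.

The uniform prior has width at least $1/8$, and Theorem \ref{thm:lower} follows. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For a window $(a,s)$ define
\begin{align}
\Psi_{a,s}(t)=s^{-\nu}\max\{s,\|t-a\|\}^{p+\nu},
\end{align}
and write $\Psi=\Psi_{0,1}$. Then $\Psi_{a,s}(t)\ge\|t-a\|^p$. With $u=(t-a)/s$,
\begin{align}
\Psi_{a,s}(t)=s^p\Psi(u),\qquad\Psi_{a+sa',ss'}(t)=s^p\Psi_{a',s'}(u). \label{eq:scale}
\end{align}
By \eqref{eq:nu} and \eqref{eq:param},
\begin{align}
M^p=S^\nu=e^{\alpha\lambda},\qquad M^{\nu+d}=S^p=e^{(1-\alpha)\lambda}. \label{eq:MS}
\end{align}

\begin{lemma}\label{lem:quant}
For all $\lambda\ge0$ and $u\in\R^d$,
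\begin{align}
\Psi_{y_\lambda(u)}(u)&\le2^{p+\nu}e^{-\alpha\lambda}\,\Psi(u), \label{eq:true}\\
\sum_{y\in\Y_\lambda}\Psi_y(u)&\le C(1+\lambda)e^{(1-\alpha)\lambda}\,\Psi(u). \label{eq:false}
\end{align}
\end{lemma}

\begin{IEEEproof}
Suppose $y_\lambda(u)$ has level $j$. This window contains $u$, and $2^j\le2\max\{1,\|u\|\}$ by the choice of $j$. Hence
\begin{align}
\Psi_{y_\lambda(u)}(u)=(2^j/m_j)^p\le M^{-p}2^{j(p+\nu)}\le2^{p+\nu}M^{-p}\Psi(u).
\end{align}
If $y_\lambda(u)$ is the outer window, then $\|u\|>2^J>S/2$, and
\begin{align}
\Psi_{0,S}(u)\le S^{-\nu}(2\|u\|)^{p+\nu}=2^{p+\nu}S^{-\nu}\Psi(u).
\end{align}
By \eqref{eq:MS}, this proves \eqref{eq:true}.

Next let $(a,s)$ be any window of level $j$. Since $\|a\|\le2^j$ and $s\le2^j$, we have $\max\{s,\|u-a\|\}\le2^{j+1}\max\{1,\|u\|\}$. Therefore
\begin{align}
\Psi_{a,s}(u)\le2^{p+\nu}\,m_j^\nu\,2^{jp}\,\Psi(u).
\end{align}
Since $2^j\le S$, we have $M2^{-j\nu/p}\ge1$, and so $m_j\le2M2^{-j\nu/p}$. The $m_j^d$ windows of level $j$ thus contribute at most
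\begin{align}
2^{p+\nu}m_j^{\nu+d}2^{jp}\,\Psi(u)\le CM^{\nu+d}\,2^{j(p-\nu(\nu+d)/p)}\,\Psi(u)=CM^{\nu+d}\Psi(u),
\end{align}
where the equality is \eqref{eq:nu}. There are $J+1\le C(1+\lambda)$ levels, and the outer window contributes at most $S^p\Psi(u)$. Now \eqref{eq:MS} gives \eqref{eq:false}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Let $Y$ be the randomized response to $y_\lambda(u)$. Each false report has probability at most $e^{-\lambda}$, so Lemma \ref{lem:quant} gives
\begin{align}
\E\Psi_Y(u)\le\Psi_{y_\lambda(u)}(u)+e^{-\lambda}\sum_{y\in\Y_\lambda}\Psi_y(u)\le C(1+\lambda)e^{-\alpha\lambda}\Psi(u).
\end{align}
By \eqref{eq:scale}, round $i$ multiplies $\E\Psi_{a,s}(t)$ by at most $C(1+\lambda_i)e^{-\alpha\lambda_i}$. The initial value is $\E\max\{1,\|Z\|\}^{p+\nu}\le C$, and the final value is at least $\E\|\hat t-t\|^p$. Since $\sum_i\lambda_i=\e-1$, the theorem follows.
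\end{IEEEproof}

\section{Proof of Theorem \ref{thm:na}}\label{app:na}

\begin{lemma}\label{lem:prod}
Let one mechanism be $\e'$-private and $X'$-limited, and let another be $\e''$-private and $X''$-limited. If they are run independently, their joint output is $T$-limited with
\begin{align}
T=\max\{\theta\e'+(1-\theta)X'',\ \theta\e''+(1-\theta)X'\}+\log8.
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix a prior $\pi$ of width $w$ and an estimator of finite cost, and write the cost as $\frac14w^p\rho$. Let $Y,L_y,\pi_y,N_y$ and $Z,L'_z,\pi'_z,N'_z$ be the quantities of Step 1 in Appendix \ref{app:lower} for the two mechanisms.

Conditioning on $Y$ and using \eqref{eq:width} gives $\rho\ge e^{-X''}\E N_Y^{-\sigma}$. In the same way, $\rho\ge e^{-X'}\E(N'_Z)^{-\sigma}$. By Markov's inequality, each of the events
\begin{align}
N_Y\ge(8\rho e^{X''})^{-1/\sigma},\qquad N'_Z\ge(8\rho e^{X'})^{-1/\sigma} \label{eq:good}
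\end{align}
has probability at least $7/8$.

Now draw $Y$ and $Z$ independently from their marginal laws. The cost equals
\begin{align}
\E\int\|t-\hat t(Y,Z)\|^pL_Y(t)L'_Z(t)\,\pi(dt).
\end{align}
By \eqref{eq:sandwich}, the measure $L_yL'_z\pi$ dominates both $N'_ze^{-\e''}\pi_y$ and $N_ye^{-\e'}\pi'_z$. Also $\E D_w(\pi_Y,\pi'_Z)=D_w(\pi,\pi)\ge1/2$, and at least $1/4$ of this expectation comes from outcomes on which both events \eqref{eq:good} hold. So \eqref{eq:twopoint} yields
\begin{align}
\rho\ge\tfrac12\min\big\{(8\rho e^{X''})^{-1/\sigma}e^{-\e'},\ (8\rho e^{X'})^{-1/\sigma}e^{-\e''}\big\}.
\end{align}
If the first term is the smaller, then $(8\rho)^{1+1/\sigma}\ge e^{-\e'-X''/\sigma}$. Raising this to the power $\theta$ gives $8\rho\ge e^{-\theta\e'-(1-\theta)X''}$. The other case is symmetric.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:na}]
Condition on the seed, so that the releases are independent given $t$. Put $\alpha_0=\sigma/(2\sigma+1)$ and $K=h+(\log8)/\theta$. We show by induction on its size that every group of releases with total budget $x$ is $(\alpha_0x+K)$-limited. For one release this follows from Lemma \ref{lem:back}.

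Split a larger group in two by assigning each release in turn to the part with the smaller current total. Both parts are nonempty and have total budget at most $(x+h)/2$. Since $\theta+(1-\theta)\alpha_0=2\alpha_0$ and $\alpha_0\le\theta$, Lemma \ref{lem:prod} applies with
\begin{align}
T\le\alpha_0(x+h)+(1-\theta)K+\log8\le\alpha_0x+K.
\end{align}
Taking the uniform prior completes the proof.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

By Lemma \ref{lem:back}, release $i$ is $\theta\e_i$-limited. With $\e'=\e_1$, $\e''=\e_2$ and $X=\theta\e_2$, the numbers $T_1,T_2$ of Lemma \ref{lem:rec} are the numbers $X_1,X_2$ of \eqref{eq:X}. This proves the lower bound on $V$. Lemma \ref{lem:prod}, applied after conditioning on the seed, proves the lower bound on $\Vna$.

In the matching protocols the first release is $Y_1=t+Z$, where $Z$ is staircase noise with budget $\e_1\ge1$ and width $\gamma\le1$. The peak of its density is at most $(2\gamma)^{-d}$, so
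\begin{align}
\E\big[(1+\|Z\|^p)\mathbf 1\{\|Z\|>\gamma\}\big]\le C\gamma^{-d}\sum_{j\ge1}(j+1)^{p+d}e^{-j\e_1}\le C\gamma^{-d}e^{-\e_1}. \label{eq:tail}
\end{align}
With $\gamma^{p+d}=e^{-\e_1}$, this release alone has cost at most $Ce^{-\theta\e_1}$.

\subsection{Step 1: Refining the First Release}

Suppose $0\le\theta\lambda\le\e_1$. Set $\gamma^{p+d}=e^{\theta\lambda-\e_1}$ and $m=\lceil3e^{\lambda/(p+d)}\rceil$. Divide the torus $\R^d/(4\gamma\Z^d)$ into $m^d$ equal cubes. The second release reports the cube containing the image of $t$, by randomized response with budget $\lambda$. Let $\hat t$ be a lift of the center of the reported cube that lies within $2\gamma$ of $Y_1$. This protocol is non-adaptive.

The error is always at most $\|Z\|+2\gamma$. Suppose $\|Z\|\le\gamma$ and the report is true. Then some lift lies within $2\gamma/m$ of $t$, hence at distance less than $2\gamma$ from $Y_1$, and this lift is $\hat t$. The report is false with probability at most $m^de^{-\lambda}$. By \eqref{eq:tail}, the cost is at most
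\begin{align}
C\big[\gamma^{-d}e^{-\e_1}+\gamma^p(m^{-p}+m^de^{-\lambda})\big]\le C\big[\gamma^{-d}e^{-\e_1}+\gamma^pe^{-\theta\lambda}\big]\le Ce^{-X_1(\e_1,\lambda)}.
\end{align}
Giving the larger of the two budgets to the staircase proves the upper bound on $\Vna$.

\subsection{Step 2: Overruling the First Release}

Suppose $X:=X_2(\e_1,\lambda)\le\lambda$. Put $r=\e_1/(\sigma^2+\sigma+1)$, so that $X=\sigma r+\theta\lambda$, and set
\begin{align}
\gamma^d=e^{-r},\qquad\delta^d=e^{X-\lambda},\qquad m=\lceil e^{\lambda/(p+d)}\rceil.
\end{align}
Let $B$ be the cube of radius $\gamma$ around $Y_1$. Partition $B$ into $m^d$ equal cubes, and partition its complement by a grid of side $\delta\le1$. The second release is a cell $A$ of this partition, drawn with probability proportional to $1$ if $t\in A$ and to $e^{-\lambda-\dist(t,A)}$ otherwise. The estimate is a fixed point of the reported cell.

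The sum of the weights lies between $1$ and $1+e^{-\lambda}(m^d+C\delta^{-d})\le C$. Between neighbors, each weight changes by a factor of at most $e^{\lambda+1}$. The release is therefore $(\lambda+C_0)$-private, for a constant $C_0$ depending only on $p$ and $d$.

We bound the cost in three parts.
\begin{itemize}
\item False cells outside $B$ contribute at most $C\delta^{-d}e^{-\lambda}$, wherever $t$ lies.
\item If $t\in B$, the cells inside $B$ contribute at most $C\gamma^p(m^{-p}+m^de^{-\lambda})\le C\gamma^pe^{-\theta\lambda}$.
\item If $t\notin B$, the true cell contributes at most $\delta^p$, and the cells inside $B$ contribute at most $Cm^de^{-\lambda}\le Ce^{-\theta\lambda}$. By \eqref{eq:tail}, this case has probability at most $Ce^{r-\e_1}=Ce^{-(\sigma^2+\sigma)r}$.
\end{itemize}
The cost is thus at most
\begin{align}
C\big[\delta^{-d}e^{-\lambda}+\gamma^pe^{-\theta\lambda}+e^{-(\sigma^2+\sigma)r}\delta^p+e^{-(\sigma^2+\sigma)r-\theta\lambda}\big].
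\end{align}
Since $\delta^p=e^{\sigma^2r-\theta\lambda}$, the first three terms equal $e^{-X}$, and the fourth is smaller.

\subsection{Step 3: Choosing the Protocol}

If $\e_2\le C_0$, the first release alone suffices, because $\max\{X_1,X_2\}\le\theta\e_1+C_0$. Otherwise put $\lambda=\e_2-C_0$ and evaluate $X_1$ and $X_2$ at $(\e_1,\lambda)$. This changes them by at most $C_0$. By \eqref{eq:T}, $X_2$ lies between $X_1$ and $\lambda$.

If $X_1\le\lambda$, then $X_1\le X_2\le\lambda$, and Step 2 applies. If $X_1>\lambda$, then $X_2\le X_1$. In that case $\e_1>\lambda$, because $X_1$ is a convex combination of $\e_1$ and $\theta\lambda$, and Step 1 applies. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:pair}}\label{app:pair}

\subsection{Step 1: A Sufficient Condition}

\begin{lemma}\label{lem:odds}
Let $P$ and $Q$ be probability measures on $\R^d$ with positive densities. Suppose that every measurable set $A$ satisfies
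\begin{align}
P(A)\,Q(A^c)\le16^{-k}e^{\e}\,Q(A)\,P(A^c). \label{eq:odds}
\end{align}
Then some Markov kernel maps $R_1$ to $P$ and $R_0$ to $Q$.
\end{lemma}

\begin{IEEEproof}
Blackwell's theorem \cite{Bla} (see also \cite{KOV}) states that such a kernel exists if, at every level, the most powerful test of $R_0$ against $R_1$ is at least as powerful as every test of $Q$ against $P$. Since $P$ and $Q$ have densities, their most powerful tests can be taken to be sets. Let $b$ be the power of the Neyman--Pearson test of $R_0$ against $R_1$ at level $a\in(0,1)$. By \eqref{eq:odds}, it suffices to show that
\begin{align}
b(1-a)\ge16^{-k}e^\e\,a(1-b). \label{eq:np}
\end{align}

The all-ones outcome has the largest likelihood ratio, $e^\e$, and the all-zeros outcome has the smallest, $e^{-\e}$. If the test rejects $R_0$ only on the all-ones outcome, then $b=e^\e a$. If it accepts only on the all-zeros outcome, then $1-a=e^\e(1-b)$. In both cases \eqref{eq:np} follows, because $b\ge a$.

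Otherwise the test always rejects on all ones and always accepts on all zeros, so $b\ge2^{-k}$ and $1-a\ge2^{-k}$. Let $\tau$ be its likelihood ratio threshold, and let
\begin{align}
\beta=\sum_x\sqrt{R_0(x)R_1(x)}=\prod_{i=1}^k\frac1{\cosh(\e_i/2)}\le2^ke^{-\e/2}.
\end{align}
Then $a\le\tau^{-1/2}\beta$ and $1-b\le\tau^{1/2}\beta$. Hence $a(1-b)\le4^ke^{-\e}$, which gives \eqref{eq:np}.
\end{IEEEproof}

\subsection{Step 2: The Noise}

For $\gamma\in(0,1]$ consider the density
\begin{align}
g(z)=G_\gamma\,\gamma^p\max\{\gamma,\|z\|\}^{-p-d}e^{-\|z\|}.
\end{align}
Integrating over $\|z\|$ shows that the normalizing constant satisfies $c\le G_\gamma\le C$, and that the $p$th moment is at most $C\gamma^p(1+\log(1/\gamma))$.

Let $P$ and $Q$ be the translates of this law by neighbors $t$ and $t'$. We claim that every measurable set $A$ satisfies
\begin{align}
P(A)Q(A^c)\le C_1\gamma^{-p-\max\{p,d\}}\,Q(A)P(A^c), \label{eq:claim}
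\end{align}
where $C_1\ge1$ depends only on $p$ and $d$.

Let $B$ be the cube of radius $2$ around $(t+t')/2$. On $B$, both densities are at least $c\gamma^p$. Outside $B$, they agree up to a constant factor. The claim is unchanged when $(P,Q,A)$ is replaced by $(Q,P,A^c)$, so we may assume that $v=\vol(A\cap B)\le\vol(B)/2$. Put $x=\max\{\gamma,v^{1/d}\}\in[\gamma,4]$.

First, $P(A\cap B)\le\min\{1,Cv\gamma^{-d}\}\le Cvx^{-d}$, while $Q(A\cap B)\ge c\gamma^pv$. Together with $P(A\setminus B)\le CQ(A\setminus B)$, this gives
\begin{align}
P(A)\le C\gamma^{-p}x^{-d}\,Q(A). \label{eq:first}
\end{align}

Second, we have
\begin{align}
P(A^c)\ge c\,(\gamma/x)^p. \label{eq:second}
\end{align}
Indeed, if $x\le1$, the cube of radius $x$ around $t$ lies in $B$ and has volume at least $2x^d\ge v+x^d$. So $A^c$ occupies volume at least $x^d$ in this cube, where the density of $P$ is at least $c\gamma^px^{-p-d}$. If $x>1$, then \eqref{eq:second} holds because $A^c$ contains half of $B$.

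By \eqref{eq:first} and \eqref{eq:second}, $P(A)\le C\gamma^{-2p}x^{p-d}\,Q(A)P(A^c)$. Using $x\le4$ when $p\ge d$, and $x\ge\gamma$ when $p<d$, we obtain \eqref{eq:claim}.

Finally, choose $\gamma$ so that $C_1\gamma^{-p-\max\{p,d\}}=16^{-k}e^\e$. The hypothesis $\e\ge Ck$ ensures that $\gamma\le1$. By Lemma \ref{lem:odds}, the noise meets the composition guarantee. Since $p/(p+\max\{p,d\})=\min\{\theta,1/2\}$, we have $\gamma^p\le C4^ke^{-\min\{\theta,1/2\}\e}$. Also $\log(1/\gamma)\le C\e$. This gives the stated cost. \hfill$\blacksquare$

\end{document}
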